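# Removing backtracking from test-time search at logarithmic cost via load-guided beams

Claude

*Autonomous unpublished manuscript*

## Abstract

Beam search advances one level at a time and prunes irrevocably, whereas best-first search and Monte Carlo tree search may return to any earlier node. How much compute can this freedom save? The question has been studied for over thirty years, but for particular random trees and particular algorithms. We answer it for all trees of depth $H$ with a known branching Markov law: at any fixed small loss in success probability, the worst-case saving is $\Theta(\log H)$. The upper bound comes from Load-Guided Beam (LGB) search, which sets its width by predicting the work and the successes that each node will generate. LGB uses $H$ parallel rounds and $O(N\log(H/\delta)\log(1/\delta))$ expansions, and its success probability is at most $\delta$ below that of any algorithm with $N$ expansions. An overhead of $\Omega(\log(H/\delta))$ is unavoidable. When budgets are measured in expectation, the overhead is $\Theta(\delta^{-1}\log H)$ throughout $1/H\le\delta\le1/4$.

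## 1 Introduction

Searching over partial solutions is a standard way to turn test-time compute into accuracy (Yao et al., 2023; Snell et al., 2024). Beam search expands one batch of nodes per level, so it parallelizes well and stores only the current level. Tree search can revisit an earlier decision after a branch fails, and recent experiments attribute substantial gains to this ability (Xu et al., 2026).

How large such gains can be is an old question. McDiarmid and Provan (1991) showed that, on random trees with dead ends, a natural non-backtracking algorithm fails while a backtracking one succeeds. They proposed dead ends as the criterion for when to backtrack. In the other direction, Legrand and Maillard (2024) conjectured that beam search is nearly optimal on a family of Gaussian trees. Behind both lies a general problem: by what factor can the best backtracking algorithm beat the best non-backtracking one?

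The difficulty is that a backtracking algorithm may spend most of its budget $N$ at any level, and it can choose that level after seeing deeper ones. Reserving $N$ expansions for every level costs a factor $H$. A beam that spends less has to decide online where to be wide.

We show that a logarithmic factor is both sufficient and necessary. Our contributions are the following.

- We introduce LGB search and prove that it matches any algorithm with a hard budget, up to $\delta$, with overhead $O(\log(H/\delta)\log(1/\delta))$. The bound does not depend on the branching factor, the number of states, or the frequency of dead ends.
- Against algorithms with an expected budget, we prove overhead $O(\delta^{-1}\log(H/\delta))$.
- We prove lower bounds of $\Omega(\log(H/\delta))$ and $\Omega(\delta^{-1}\log H)$ in these two settings. They settle the dependence on depth in both, and the dependence on $\delta\ge1/H$ in the second. For hard budgets a factor $\log(1/\delta)$ remains between the bounds.

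Section 2 defines the model, and Section 3 constructs the predictions that guide the beam. Section 4 states the algorithm and the results, and Section 5 discusses their limits. The proofs are in the appendices.

**Notation.** Logarithms are natural unless a base is shown. We write $x_+=\max(x,0)$, and $\mathbb 1$ denotes an indicator. Numerical constants have not been optimized.

### 1.1 Related work

**Search in random trees.** The closest work is that of Karp and Pearl (1983), McDiarmid (1990), and McDiarmid and Provan (1991), who analyze specific algorithms on trees with independent edge costs. Pemantle (2009) and Addario-Berry and Maillard (2018) prove query lower bounds for Bernoulli and Gaussian increments. Legrand and Maillard (2024) compute the performance of beam search in the Gaussian case. These analyses rely on additive scores, which we do not assume. Karp and Zhang (1993) parallelize best-first search, but their algorithm revisits shallow levels. We know of no earlier bound polylogarithmic in $H$ that covers all branching models.

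**Theory of test-time search.** Rohatgi et al. (2025) use backtracking to sample with an imperfect process verifier. Golowich et al. (2026) couple that algorithm with a particle filter. They give upper bounds with $\mathrm{poly}(H)$ particles and an $\Omega(\log H/\log\log H)$ lower bound for myopic filters. Their task is sampling with a misspecified value function, and our results do not address their gap. He et al. (2026) analyze likelihood-guided beam search under coverage and gap conditions.

**Index policies.** Our index is the Gittins index (Gittins, 1979) of a branching bandit (Weiss, 1988; Keller and Oldale, 2003). The product potential in Proposition 1 is due to Whittle (1980). The policy that always expands the node of highest index does backtrack. So, in our sense, do the irrevocable policies of Guha and Munagala (2007) and Farias and Madan (2008), which start new arms after abandoning old ones. What is new here is the rule for the beam's width and its analysis.

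## 2 Problem setup

**Search trees.** A search tree is a finite random forest with depths $1,\dots,H$. Each node $v$ carries a state $s_v$ in a standard Borel space, and the state records the depth. Some states are *solutions*, and the others are *open*. The roots are open and have depth 1. Solutions and nodes of depth $H$ have no children.

**Assumption 1 (Branching).** Given all nodes up to depth $h$, the lists of children of the open nodes at depth $h$ are independent. The list of $v$ has law $P(\cdot\mid s_v)$.

A *model* consists of $P$ and the law of the roots. All algorithms may depend on the model.

**Algorithms and budgets.** Initially the roots are revealed. At each step, a possibly randomized algorithm *expands* a revealed open node that it has not yet expanded, which reveals the states of that node's children. It *succeeds* if it reveals a solution. Let $\tau$ be its number of expansions. For an integer $N\ge1$, it has *hard budget* $N$ if $\tau\le N$, and *expected budget* $N$ if $\mathbb E\tau\le N$. It is *forward* if the depths of the nodes it expands never decrease.

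Assumption 1 has the following consequence, by induction on the number of expansions. At any step of any algorithm, the subtrees below the revealed unexpanded nodes are conditionally independent, and each has the law determined by the state of its root. We call this the *branching property*.

**Examples.** The random trees of Section 1.1 satisfy Assumption 1, with the accumulated score as part of the state.

So does any language model with a verifier. Here a node is a request to extend a prefix, and expanding it samples one step. The result is a solution, a rejected response, or many new requests for the longer prefix. Best-of-$N$ sampling and Monte Carlo tree search with rollouts are algorithms in this model.

A third example is hyperparameter tuning with independent learning curves, where the state is the curve observed so far. Synchronous elimination is a forward algorithm, while a general algorithm may pause and resume runs.

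**The price of not backtracking.** Let $\rho_{\rm hard}(H,\delta)$ be the infimum of all $\rho$ with the following property. In every model of depth $H$, for every algorithm with hard budget $N$ and success probability $p$, some forward algorithm with $\tau\le\rho N$ succeeds with probability at least $p-\delta$. Define $\rho_{\rm exp}(H,\delta)$ in the same way, with both budgets measured in expectation. Our problem is to determine these quantities.

## 3 Predicting the load of a node

### 3.1 Load curves and indices

Fix an integer horizon $M\ge1$ and put $\lambda=1/(4M)$. We define an index $g(v)\in[0,1)$ for each open node by backward induction on depth.

For $u\in[0,1]$, the *cluster* $C_v(u)$ consists of $v$ and all descendants that can be reached from $v$ by repeatedly moving to an open child of index at least $u$. It does not depend on the index of $v$ itself. The *load* of $v$ and its *load curve* are

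$$
G_v(u)=1-(1-\lambda)^{|C_v(u)|}\,\mathbb 1\{\text{no node of }C_v(u)\text{ has a solution child}\},
\qquad f_v(u)=\mathbb E[G_v(u)\mid s_v].
$$

The load is large if the cluster either leads to a solution or takes many more than $M$ expansions to explore. Both functions take values in $[\lambda,1]$, and both are nonincreasing and left-continuous. The *index* $g(v)$ is the unique solution of

$$
\int_{g(v)}^1 f_v(u)\,du=\lambda. \tag{1}
$$

Put $F_c(u)=f_c(u)\mathbb 1\{g(c)\ge u\}$ for an open node $c$, and $F_c\equiv1$ for a solution. Assumption 1 gives

$$
1-f_v(u)=(1-\lambda)\,\mathbb E\Big[\prod_{c\text{ child of }v}(1-F_c(u))\,\Big|\,s_v\Big]. \tag{2}
$$

With finitely many states, each curve is a step function whose jumps lie at indices of deeper states. If $P$ is listed explicitly, (1) and (2) therefore yield all the curves in polynomially many arithmetic operations.

### 3.2 Low indices imply low success probability

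The next result bounds what any algorithm can recover from nodes that a beam has discarded.

**Proposition 1.** Suppose an algorithm starts from finitely many unexpanded open nodes, at any depths, with independent subtrees and indices at most $\theta\le1/2$. Its success probability $q$ satisfies:

1. $q\le\mathbb E\tau/(2M)$;
2. $q\le\theta(1-q)$, provided $\tau\le M$.

Appendix A gives the proof.

## 4 Load-Guided Beam search

### 4.1 The algorithm

LGB admits nodes in decreasing order of index, down to a cutoff. It raises the cutoff when the beam already carries enough predicted load, or when enough has already been spent on nodes of comparable or higher index. The cutoff is never lowered.

**Algorithm 1: LGB search**

**Input:** horizon $M$, accuracy $\delta\in(0,1/2]$, initial cutoff $\theta_0\in(0,1/4]$.

Set $A=\lceil10^5\log(H/\delta)\rceil$ and $K=20MA$. For $h=1,\dots,H$:

1. The *candidates* are the children of the nodes in $B_{h-1}$, or the roots if $h=1$. Set $B_h=\emptyset$.
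2. Lower a cursor $u$ from $1$ to $\theta_{h-1}$. Whenever $u$ equals the index of some candidates, admit them to $B_h$ one at a time, in a fixed order.
3. Halt this sweep as soon as either condition below holds, and in that case call depth $h$ *saturated*. The conditions are checked at every cursor position, before and after each admission.
   - (a) $\sum_{v\in B_h}f_v(u)\ge A$.
   - (b) At least $K$ nodes of $B_1\cup\dots\cup B_h$ have index at least $u/2$.
4. Let $\theta_h$ be the final cursor position. Expand all of $B_h$ in parallel and discard the other candidates. If a solution appears, return it.

Left-continuity of the curves makes the halting position well defined. LGB is a forward algorithm with at most $H$ rounds.

### 4.2 Theoretical results

#### 4.2.1 Upper bounds

We compare LGB with an arbitrary algorithm $\mathcal A$ run on the same random tree.

**Theorem 1 (Hard budgets).** Under Assumption 1, run LGB with $M=N$ and $\theta_0=\delta/2$. It makes at most

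$$
20NA\lceil\log_2(2/\delta)\rceil=O\big(N\log(H/\delta)\log(1/\delta)\big)
$$

expansions. For every $\mathcal A$ with hard budget $N$,

$$
\mathbb P(\text{only }\mathcal A\text{ succeeds})\le\tfrac3{10}\,\mathbb P(\text{only LGB succeeds})+\delta .
$$

In particular, $\mathbb P(\text{LGB succeeds})\ge\mathbb P(\mathcal A\text{ succeeds})-\delta$.

**Theorem 2 (Expected budgets).** Under Assumption 1, run LGB with $M=\lceil N/\delta\rceil$ and $\theta_0=1/4$. It makes at most $40MA=O(N\delta^{-1}\log(H/\delta))$ expansions. For every $\mathcal A$ with expected budget $N$,

$$
\mathbb P(\text{only }\mathcal A\text{ succeeds})\le\delta .
$$

Both theorems are proved in Appendix B. By Proposition 1, the discarded nodes are worth at most about the final cutoff to $\mathcal A$. The cutoff can reach a value $\theta$ only if LGB commits to about $MA$ nodes of index at least $\theta/2$. We show that this work yields enough successes missed by $\mathcal A$ to pay for the discarded nodes. Because the cutoff never falls, the argument charges the beam for its load once per index value rather than once per depth. The depth enters only through union bounds.

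The guarantee extends to real rewards. Suppose terminal nodes carry rewards in $[0,1]$, and an algorithm earns the largest reward that it reveals, or zero if it reveals none.

**Corollary 1.** There is a forward algorithm with $H$ rounds and $O(N\delta^{-1}\log(H/\delta)\log(1/\delta))$ expansions whose expected reward is at most $2\delta$ below that of any algorithm with hard budget $N$.

Appendix C gives the proof.

#### 4.2.2 Lower bounds

The following bounds apply to all forward algorithms, including those that act sequentially within a level.

**Theorem 3.** Let $H\ge256$, $N\ge12H$ and $0<\delta\le1/4$. In each case below there is a finite-state model of depth $H$ with the stated property.

1. Suppose $\delta\ge e^{-H/4}$. Some algorithm with hard budget $N$ fails with probability at most $\delta$. Every forward algorithm with $\tau\le N\log(H/\delta)/100$ fails with probability greater than $2\delta$.
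2. Some algorithm with expected budget $N$ fails with probability at most $\delta$. Every forward algorithm with $\mathbb E\tau\le N\log H/(4000\,\delta)$ fails with probability greater than $2\delta$.

Appendix D gives the proof. Together, the three theorems yield the answer to our question.

**Corollary 2.** For $H\ge256$ and $1/H\le\delta\le1/4$, with universal constants,

$$
\rho_{\rm exp}(H,\delta)=\Theta\Big(\frac{\log H}{\delta}\Big),
\qquad
\Omega(\log H)\le\rho_{\rm hard}(H,\delta)\le O\big(\log H\cdot\log(1/\delta)\big).
$$

For every fixed $\delta\le1/4$, both prices are $\Theta(\log H)$.

#### 4.2.3 The roles of adaptive width and branching

**Widths fixed in advance need a factor $H$.** Let $N\ge2H$ be even. Consider a path that fans out into $N/2$ nodes at a uniformly random depth in $\{2,\dots,H-1\}$. Each of these nodes has a solution child with probability $2/N$. Budget $N$ gives success probability at least $1-1/e$. A beam with preset widths $w_h$ succeeds with probability at most $2\sum_hw_h/(N(H-2))$, so it needs $\sum_hw_h=\Omega(NH)$.

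**Without Assumption 1 the price is exponential.** Take a complete binary tree on depths $1,\dots,H-1$, and give each node at depth $H-1$ one child. One of these children, chosen uniformly, is a solution, and all the others display its location. Backtracking succeeds within $2H$ expansions. A forward algorithm with hard budget $T$ learns nothing until it expands a node at depth $H-1$. By then it has revealed at most $2T$ nodes at that depth, and it can reveal no more. Its success probability is at most $2^{3-H}T$.

## 5 Discussion

When separate subtrees carry no information about one another beyond what their states reveal, backtracking saves at most a logarithmic factor, even in the presence of dead ends.

This conclusion concerns algorithms that know the model. It does not say that beam search with an arbitrary learned score is nearly optimal. It does tolerate small model errors. Suppose LGB uses the curves of a kernel within total variation $\xi$ of $P$ at every state, and let $T$ be its budget. Coupling the two models one expansion at a time shows that the last inequality of Theorem 1 loses at most $(N+T)\xi$.

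Three questions remain open: (1) whether the factor $\log(1/\delta)$ can be removed for hard budgets; (2) whether load curves with constant relative error suffice; and (3) how the price grows when subtrees share a small amount of hidden information.

## References

- L. Addario-Berry and P. Maillard. The algorithmic hardness threshold for continuous random energy models. arXiv:1810.05129, 2018.
- V. Farias and R. Madan. Irrevocable multi-armed bandit policies. arXiv:0806.4133, 2008.
- J. Gittins. Bandit processes and dynamic allocation indices. *J. Roy. Statist. Soc. B*, 1979.
- N. Golowich, F. Chen, D. Rohatgi, R. Singhal, C. Domingo-Enrich, D. Foster and A. Krishnamurthy. Reject, resample, repeat: understanding parallel reasoning in language model inference. arXiv:2603.07887, 2026.
- S. Guha and K. Munagala. Approximation algorithms for budgeted learning problems. *STOC*, 2007.
- Q. He, Y. Huang, Y. Cheng, Y. Chen and Y. Liang. Provable test-time scaling for beam search in LLM reasoning. arXiv:2609.38672, 2026.
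- R. Karp and J. Pearl. Searching for an optimal path in a tree with random costs. *Artificial Intelligence*, 1983.
- R. Karp and Y. Zhang. Randomized parallel algorithms for backtrack search and branch-and-bound computation. *J. ACM*, 1993.
- G. Keller and A. Oldale. Branching bandits: a sequential search process with correlated pay-offs. *J. Economic Theory*, 2003.
- A. Legrand and P. Maillard. Time-inhomogeneous N-particle branching Brownian motion and the continuous random energy model. arXiv:2402.04917, 2024.
- C. McDiarmid. Probabilistic analysis of tree search. In *Disorder in Physical Systems*, 1990.
- C. McDiarmid and G. Provan. An expected-cost analysis of backtracking and non-backtracking algorithms. *IJCAI*, 1991.
- R. Pemantle. Search cost for a nearly optimal path in a binary tree. *Ann. Appl. Probab.*, 2009.
- D. Rohatgi et al. Taming imperfect process verifiers: a sampling perspective on backtracking. arXiv preprint, 2025.
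- C. Snell, J. Lee, K. Xu and A. Kumar. Scaling LLM test-time compute optimally can be more effective than scaling model parameters. arXiv:2408.03314, 2024.
- G. Weiss. Branching bandit processes. *Probab. Engrg. Inform. Sci.*, 1988.
- P. Whittle. Multi-armed bandits and the Gittins index. *J. Roy. Statist. Soc. B*, 1980.
- J. Xu, F. Zhang, C. Wang and B. An. Backtracking with linear-in-depth search-space growth: width-limited tree search for large language models. arXiv:2611.36539, 2026.
- S. Yao et al. Tree of thoughts: deliberate problem solving with large language models. *NeurIPS*, 2023.

## A Proof of Proposition 1

Let $L_t$ be the set of revealed unexpanded nodes after $t$ steps, including any solutions. Define

$$
\Phi_t=1-\int_\theta^1\prod_{c\in L_t}(1-F_c(u))\,du,
$$

and keep $\Phi_t$ constant after the algorithm stops. Then $\Phi_0=\theta$ and $\theta\le\Phi_t\le1$. Once a solution is revealed, $\Phi_t=1$. Hence

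$$
\mathbb E\Phi_\tau\ge\theta+(1-\theta)q. \tag{3}
$$

Suppose $v$ is expanded at step $t+1$. Let $\pi(u)\in[0,1]$ be the product above taken over $L_t\setminus\{v\}$, and write $\mathbb E_t$ for expectation given the history and this choice. By (2) and then (1),

$$
\begin{aligned}
(1-\lambda)\,\mathbb E_t[1-\Phi_{t+1}]
&=\int_\theta^1\pi(u)(1-f_v(u))\,du\\
&=1-\Phi_t-\int_\theta^1\pi(u)f_v(u)\mathbb 1\{u>g(v)\}\,du
\;\ge\;1-\Phi_t-\lambda .
\end{aligned}
$$

Therefore $(1-\lambda)\mathbb E_t\Phi_{t+1}\le\Phi_t$.

Since $\Phi_{t+1}\le1$, each expansion raises $\Phi$ by at most $\lambda$ in expectation. With (3), this gives $(1-\theta)q\le\lambda\,\mathbb E\tau$, which proves part 1.

If $\tau\le M$, iterating instead gives $\mathbb E\Phi_\tau\le(1-\lambda)^{-M}\theta\le4\theta/3$. By (3), $q\le2\theta/3\le1/3$. Thus $1-q\ge2/3$ and $q\le\theta(1-q)$. ∎

## B Proofs of Theorems 1 and 2

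We first analyze LGB with general inputs $(M,\delta,\theta_0)$. Note that $\lambda K=5A$. Put

$$
\varepsilon=He^{-A/10^4}\le\delta^{10}\le\delta/512 .
$$

A depth is *executed* if LGB reaches it. Let $\theta_*$ be the cutoff at the last executed depth, and let $\mathcal F$ be the event that LGB fails. On $\mathcal F$ all $H$ depths are executed, possibly with empty beams.

### B.1 Properties of the sweep

The cutoffs $\theta_h$ are nondecreasing. Nodes admitted at depth $h$ have index at least $\theta_h$, and discarded ones have index at most $\theta_h$. At an unsaturated depth, $\theta_h=\theta_{h-1}$ and every candidate of index at least $\theta_h$ is admitted.

**Lemma 1.** LGB makes at most $K\lceil\log_2(1/\theta_0)\rceil$ expansions. For every executed depth $h$ and every $u\in(\theta_h,1]$:

1. every candidate at depth $h$ with index at least $u$ is admitted;
2. fewer than $K$ nodes of $B_1\cup\dots\cup B_h$ have index at least $u$;
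3. $\sum_{v\in B_h}f_v(u)\le A+1$.

*Proof.* When $v$ is admitted, fewer than $K$ previously admitted nodes have index at least $g(v)/2$. So at most $K$ admitted nodes have their index in any one interval $[2^{-j},2^{1-j}]$. The first $\lceil\log_2(1/\theta_0)\rceil$ of these intervals cover $[\theta_0,1]$, which gives the budget.

Parts 1 and 2 hold because the cursor left $u$ without halting.

For part 3, assume $B_h\neq\emptyset$ and let $w$ be the last node admitted. If $u<g(w)$, the cursor passed $u$ with the complete beam, so the sum is less than $A$. If $u\ge g(w)$, use the fact that (a) failed just before $w$ was admitted. By monotonicity,

$$
\sum_{v\in B_h}f_v(u)\le1+\sum_{v\in B_h\setminus\{w\}}f_v(g(w))<A+1 .
$$

∎

### B.2 Comparing realized and predicted load

Fix an algorithm $\mathcal A$ with hard budget $M$, and let $\mathcal F'$ be the event that it fails. Let $U$ be the set of nodes expanded by LGB but not by $\mathcal A$. Note that $\mathcal A$ expands no descendant of a node in $U$. For $u\in(0,1)$, define

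$$
X(u)=\sum_{v\in U}\big(G_v(u)\mathbb 1\{g(v)<u\}-\lambda\big),
\qquad
Y(u)=\sum_{v\in U:\ g(v)<u}\big(G_v(u)-\lambda\big).
$$

Define $\bar X$ and $\bar Y$ in the same way with $f_v$ in place of $G_v$, and put $D=X-\bar X=Y-\bar Y$.

Let $n(a)$ be the number of nodes in $U$ with index at least $a$. By (1), the term of $v$ in $\bar X$ integrates to zero over $(0,1)$. It equals $-\lambda$ for $u\le g(v)$ and is nonnegative for $u>g(v)$. Hence, for every $a\in[0,1]$,

$$
\int_0^1\bar X(u)\,du=0,
\qquad
\int_0^a\bar X(u)\,du\le-\lambda\,a\,n(a). \tag{4}
$$

**Lemma 2.** Define

$$
Z(u)=\sum_{h\text{ executed}}\mathbb 1\{\theta_h<u\}\Big(\sum_{v\in B_h}G_v(u)-3A\Big)_+ .
$$

Then $\mathbb EZ(u)\le\varepsilon$, and

$$
X(u)\le3A+Z(u),\qquad Y(u)\le8A+Z(u).
$$

On $\mathcal F$, we also have $X(u)\le0$ for all $u>\theta_*$.

*Proof.* Condition on the history of LGB just before $B_h$ is expanded, and suppose $\theta_h<u$. The loads $G_v(u)$ for $v\in B_h$ are independent and lie in $[0,1]$. By Lemma 1 their total mean is at most $A+1$. Using $x_+\le e^x$, the conditional mean of the $h$-th term of $Z(u)$ is at most

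$$
\exp\big((e-1)(A+1)-3A\big)\le e^{-A}.
$$

Summing over $h$ gives $\mathbb EZ(u)\le\varepsilon$.

If no executed depth has $\theta_h<u$, then every admitted node has index at least $u$, so $Y(u)=0$ and $X(u)\le0$. Otherwise let $k$ be the last such depth, and let $X_k(u)$ be the part of the sum $X(u)$ that comes from depths at most $k$. Deeper admitted nodes have index at least $u$. Together with part 2 of Lemma 1, this gives

$$
X(u)\le X_k(u),\qquad Y(u)\le X_k(u)+\lambda K=X_k(u)+5A. \tag{5}
$$

Take $v\in U$ of depth less than $k$. It has no solution child, because LGB continued past its depth. Therefore

$$
G_v(u)-\lambda
=(1-\lambda)\Big(1-\prod_{c}(1-G_c(u))\Big)
\le\sum_cG_c(u),
$$

where $c$ ranges over the children of $v$ with index at least $u$. By part 1 of Lemma 1, all these children belong to $U$. Now

$$
X_k(u)=\sum_{v\in U,\ \text{depth}\le k}(G_v(u)-\lambda)\;-\sum_{c\in U,\ \text{depth}\le k,\ g(c)\ge u}G_c(u).
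$$

Each node has at most one parent, so the second sum is at least the part of the first sum from depths less than $k$. Hence

$$
X_k(u)\le\sum_{v\in U\cap B_k}(G_v(u)-\lambda)\le3A+Z(u). \tag{6}
$$

Equations (5) and (6) prove both bounds.

On $\mathcal F$ with $u>\theta_*$, we have $k=H$. Nodes of depth $H$ have no children, so their load is $\lambda$ and the middle expression in (6) vanishes. ∎

**Lemma 3.** For each $u$, we have $\mathbb E[D(u)\mathbb 1_{\mathcal F'}]=0$. Moreover,

$$
|D(u)|\le A/10+Z(u)+R(u),
$$

where $R(u)\ge0$ and $\mathbb ER(u)\le200\varepsilon$.

*Proof.* Fix $u$ and reveal the tree in the following order. First run $\mathcal A$ to completion. Then perform the expansions of LGB one at a time. Whenever LGB expands a node $v\in U$ with $g(v)<u$, immediately reveal the children of every node in $C_v(u)$. This determines $G_v(u)$. LGB makes no use of the additional information.

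Just before such a node $v$ is expanded, its children are still unrevealed. Indeed, $\mathcal A$ did not expand it, and since $g(v)<u$ it lies in no cluster $C_w(u)$ with $w\ne v$. This order of revelation is itself a search algorithm, so the branching property applies. Thus $G_v(u)-\lambda\in[0,1]$ has conditional mean $f_v(u)-\lambda$.

It follows that $D(u)$ is a sum of boundedly many martingale differences, in a filtration whose initial $\sigma$-field contains $\mathcal F'$. This proves the first claim.

If $\zeta\in[0,1]$ has mean $\mu$ and $x>-1$, convexity gives $\mathbb E(1+x)^\zeta\le1+x\mu\le e^{x\mu}$. Applying this to each term in turn,

$$
\mathbb E\exp\big(Y(u)\log(1+x)-x\bar Y(u)\big)\le1 .
$$

Take $x=\pm\eta$ with $\eta=1/100$, and use $\log(1+x)\ge x-x^2$. This yields

$$
\mathbb E\exp\big(\eta|D(u)|-\eta^2Y(u)\big)\le2 .
$$

Set $R(u)=(|D(u)|-\eta Y(u)-\eta A)_+$. Since $z_+\le e^{\eta z}/\eta$, we get $\mathbb ER(u)\le200e^{-\eta^2A}\le200\varepsilon$. Finally, Lemma 2 gives $|D(u)|\le9\eta A+\eta Z(u)+R(u)$. ∎

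### B.3 Bounding the final cutoff

**Lemma 4.** We have

$$
\mathbb P(\mathcal F,\ \theta_*>1/2)\le2\varepsilon, \tag{7}
$$

$$
\mathbb E[\theta_*\mathbb 1_{\mathcal F\cap\mathcal F'}]\le\tfrac3{10}\,\mathbb P(\mathcal F'\setminus\mathcal F)+\theta_0+2\varepsilon. \tag{8}
$$

*Proof.* Put

$$
Q=\int_0^1X(u)\,du,\qquad\Delta=\int_0^1\big(Z(u)+R(u)\big)\,du .
$$

Since $A\ge10^5\log2$, we have $\mathbb E\Delta\le201\varepsilon\le A\varepsilon/300$. By (4), $Q=\int_0^1D(u)\,du$. Lemma 3 and Fubini's theorem give

$$
\mathbb E[Q\,\mathbb 1_{\mathcal F'}]=0,\qquad|Q|\le A/10+\Delta. \tag{9}
$$

Combining (4) with Lemma 3 also gives, simultaneously for all $a\in[0,1]$,

$$
\int_0^aX(u)\,du\le a\big(A/10-\lambda n(a)\big)+\int_0^a\big(Z(u)+R(u)\big)\,du. \tag{10}
$$

Let $\mathcal B$ be the event that some executed depth $h$ satisfies both

$$
\sum_{v\in B_h}f_v(\theta_h)\ge A
\quad\text{and}\quad
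\sum_{v\in B_h}G_v(\theta_h)<A/2 .
$$

The pair $(B_h,\theta_h)$ is determined before $B_h$ is expanded. The Chernoff bound for independent variables in $[0,1]$ and a union bound over $h$ therefore give $\mathbb P(\mathcal B)\le He^{-A/8}\le\varepsilon$.

Let $\mathcal E=(\mathcal F\cap\{\theta_*>\theta_0\})\setminus\mathcal B$. We claim that

$$
Q\le-A\theta_*/3+\Delta\quad\text{on }\mathcal E. \tag{11}
$$

On $\mathcal E$, Lemma 2 gives $Q\le\int_0^{\theta_*}X(u)\,du$. Some depth is saturated, and the last saturated depth $h$ has $\theta_h=\theta_*$. There are two cases.

*The sweep at depth $h$ halted by (a).* All later depths are unsaturated, so LGB expands every node of the disjoint clusters $C_v(\theta_*)$ with $v\in B_h$. All these nodes have index at least $\theta_*$. None has a solution child, so $G_v(\theta_*)\le\lambda|C_v(\theta_*)|$. Outside $\mathcal B$, the clusters therefore contain at least $A/(2\lambda)$ nodes. At most $M$ of them are expanded by $\mathcal A$, and so $\lambda n(\theta_*)\ge A/2-1/4$. By (10),

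$$
Q\le\theta_*\big(A/10-A/2+1/4\big)+\Delta\le-A\theta_*/3+\Delta .
$$

*The sweep at depth $h$ halted by (b).* Then $\lambda n(\theta_*/2)\ge\lambda(K-M)=5A-1/4$. Apply (10) on $(0,\theta_*/2)$ and the bound $X\le3A+Z$ on $(\theta_*/2,\theta_*)$. This gives

$$
Q\le\tfrac{\theta_*}2\big(A/10-5A+1/4+3A\big)+\Delta\le-A\theta_*/3+\Delta .
$$

This proves (11).

On $\mathcal E\cap\{\theta_*>1/2\}$, equations (9) and (11) give $-A/10-\Delta\le-A/6+\Delta$, so $\Delta\ge A/30$. By Markov's inequality this has probability at most $\varepsilon/10$. Adding $\mathbb P(\mathcal B)$ proves (7).

On $\mathcal F\cap\{\theta_*=\theta_0\}$ we have $Q\le0$. Indeed, $X(u)\le0$ for $u>\theta_0$ by Lemma 2, and for $u\le\theta_0$ because no admitted node has index below $\theta_0$. Together with (9) and (11), this shows that on every outcome

$$
Q\le\frac A{10}\big(\mathbb 1_{\mathcal F^c}+\mathbb 1_{\mathcal B}\big)-\frac A3\,\theta_*\mathbb 1_{\mathcal E}+\Delta .
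$$

Multiply by $\mathbb 1_{\mathcal F'}$ and take expectations. The left side vanishes by (9), so

$$
\mathbb E[\theta_*\mathbb 1_{\mathcal E\cap\mathcal F'}]
\le\tfrac3{10}\mathbb P(\mathcal F'\setminus\mathcal F)+\tfrac3{10}\mathbb P(\mathcal B)+\tfrac3A\mathbb E\Delta
\le\tfrac3{10}\mathbb P(\mathcal F'\setminus\mathcal F)+\varepsilon .
$$

On $\mathcal F\setminus\mathcal E$, either $\theta_*=\theta_0$ or $\mathcal B$ occurs. These outcomes add at most $\theta_0+\varepsilon$, which proves (8). ∎

### B.4 Completing the proofs

Both bounds on the number of expansions follow from Lemma 1.

Condition on the full history of LGB, and suppose that $\mathcal F$ occurs with $\theta_*\le1/2$. The discarded nodes have indices at most $\theta_*$, and their subtrees are independent by the branching property. No node expanded by LGB has a solution child. Thus $\mathcal A$ can succeed only through its other expansions. These form a search that starts from the discarded nodes, so Proposition 1 applies conditionally with $\theta=\theta_*$.

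*Proof of Theorem 1.* Part 2 of Proposition 1 gives

$$
\mathbb P(\mathcal F\setminus\mathcal F',\ \theta_*\le1/2)\le\mathbb E[\theta_*\mathbb 1_{\mathcal F\cap\mathcal F'}].
$$

By (7) and (8),

$$
\mathbb P(\mathcal F\setminus\mathcal F')
\le\tfrac3{10}\mathbb P(\mathcal F'\setminus\mathcal F)+\delta/2+4\varepsilon
\le\tfrac3{10}\mathbb P(\mathcal F'\setminus\mathcal F)+\delta .
$$

∎

*Proof of Theorem 2.* Inequality (7) concerns LGB alone, so we may obtain it from Lemma 4 with a competitor that expands nothing. Combining it with part 1 of Proposition 1,

$$
\mathbb P(\text{only }\mathcal A\text{ succeeds})\le2\varepsilon+\frac N{2M}\le\delta .
$$

∎

## C Proof of Corollary 1

For $i=1,\dots,\lfloor1/\delta\rfloor$, regard terminal nodes with reward at least $i\delta$ as solutions, and the other terminal nodes as open nodes without children. Run the corresponding copies of LGB from Theorem 1 on the same tree, expanding the union of their beams at each depth.

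Let $W$ be the reward earned, and let $W'$ be the reward of a competitor with hard budget $N$. Then

$$
\mathbb EW\ge\delta\sum_i\mathbb P(W\ge i\delta)
\ge\delta\sum_i\big(\mathbb P(W'\ge i\delta)-\delta\big)
\ge\mathbb EW'-2\delta .
$$

∎

## D Proof of Theorem 3

### D.1 A tree with delayed dead ends

For integers $\ell,m\ge2$, define a tree $\mathcal T(\ell,m)$ with $\ell$ stages of three levels each. Its root is a *gate* of stage 1.

- A gate has $4\ell m$ children, called *trials*.
- A trial has one child, called a *pending* node.
- A pending node of stage $i$ has one child with probability $1/m$, and none otherwise. That child is a gate of stage $i+1$ if $i<\ell$, and a solution if $i=\ell$.

**Lemma 5.** Some algorithm with hard budget $9\ell m$ solves $\mathcal T(\ell,m)$ with probability at least $1-e^{-\ell}$. For every forward algorithm and every $t>0$,

$$
\mathbb P(\text{it solves }\mathcal T(\ell,m)\text{ and expands at most }t\text{ trials})
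\le\exp\Big(-\frac\ell2\,16^{-t/(\ell m)}\Big).
$$

*Proof.* For the first claim, expand the trials of the current gate one at a time, each followed by its pending child. Move to the next gate as soon as one appears, and stop after $4\ell m$ trials in total. This costs at most $\ell+8\ell m\le9\ell m$ expansions. By the Chernoff bound, the failure probability is

$$
\mathbb P\big(\mathrm{Bin}(4\ell m,1/m)<\ell\big)\le e^{-9\ell/8}.
$$

Now consider a forward algorithm. Call a stage *light* if at most $2t/\ell$ of its trials are expanded, counting all gates of that stage. This count becomes final when the algorithm stops or moves past the depth of those trials. At that moment no pending node of the stage has been expanded.

If the stage is light, the conditional probability that all its revealed pending nodes are childless is at least

$$
(1-1/m)^{2t/\ell}\ge16^{-t/(\ell m)}=:p,
$$

where we used $(1-1/m)^m\ge1/4$. In that event the algorithm cannot solve the tree. So it passes each successive light stage with conditional probability at most $1-p$.

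A successful run with at most $t$ trials passes at least $\ell/2$ light stages. This has probability at most $(1-p)^{\ell/2}\le e^{-p\ell/2}$. ∎

Below we take $\ell=\lceil H/4\rceil$. Since $H\ge256$, we have $\ell\le H/3$ and $3\ell+1\le H-1$.

### D.2 Hard budgets

Use $\mathcal T(\ell,m)$ with $m=\lfloor N/(9\ell)\rfloor$. Then $m\ge2$ and $N/18\le\ell m\le N/9$. By Lemma 5, some algorithm with hard budget $N$ fails with probability at most $e^{-\ell}\le\delta$.

Put $t=\ell m\log_{16}(\ell/(8\delta))$. By Lemma 5, a forward algorithm with at most $t$ expansions fails with probability at least $1-e^{-4\delta}>2\delta$. Since $H/\delta\ge1024$,

$$
\frac{\ell}{8\delta}\ge\frac H{32\delta}\ge\sqrt{H/\delta},
\qquad\text{and hence}\qquad
t\ge\frac{N\log(H/\delta)}{36\log16}\ge\frac{N\log(H/\delta)}{100}.
$$

This proves part 1.

### D.3 Expected budgets

The model has two roots. The first begins a path that ends at depth $H-1$, and the last node of this path has a solution child with probability $1-4\delta$. The second is the root of $\mathcal T(\ell,m)$ with $m=\lfloor N/(72\delta\ell)\rfloor$. Then $m\ge2$ and $N/(144\delta)\le\ell m\le N/(72\delta)$.

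A backtracking algorithm follows the path first, and runs the algorithm of Lemma 5 only if the path fails. Its expected cost is at most $H+4\delta\cdot9\ell m\le N$. It fails with probability at most $4\delta e^{-\ell}\le\delta$.

Put $t=\ell m\log_{16}(\ell/4)$, and consider a forward algorithm with $\mathbb E\tau\le t/4$. All its expansions in $\mathcal T(\ell,m)$ must precede any expansion of the last node of the path. Whether it solves $\mathcal T(\ell,m)$ is therefore independent of whether the path leads to a solution.

By Markov's inequality and Lemma 5, it solves $\mathcal T(\ell,m)$ with probability at most $1/4+e^{-2}<1/2$. So it fails with probability greater than $4\delta\cdot\tfrac12=2\delta$. Finally, $\ell/4\ge H/16\ge\sqrt H$, which gives

$$
\frac t4\ge\frac{N\log H}{1152\,\delta\log16}\ge\frac{N\log H}{4000\,\delta}.
$$

This proves part 2. ∎
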